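# Minimax Limits of Over-the-Air Federated Edge Learning under Batch-Coherent Clutter in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sensing model of Wen et al. for over-the-air federated edge learning (Air-FEEL), one realization of clutter and noise corrupts a whole batch of samples. Their linearized analysis predicts that batch size and sensing signal-to-noise ratio (SNR) multiply. We bound what any learning scheme can achieve in this model, under their assumptions and a bound $D^2$ on the total variance of the clean data. Let $b$ be the batch size, $d$ the sample dimension, $\delta^2$ the distortion energy and $A$ the bound on the mixed Hessian.

For white Gaussian distortion and $e^{o(d)}$ batches, the worst-case floor on the squared gradient norm is asymptotically between $1/4$ and $1$ times $A^2(1/\delta^2+b/D^2)^{-1}$, unless the initial model is already that accurate. Batch size and SNR therefore add, and a simple centering step attains the upper value. For any number $n$ of batches, we determine the floor within a factor $O(\ln 2b)$, uniformly in $d$, and show that extra data help only through $(\ln n)/d$. For non-Gaussian distortion, a floor of order $A^2\min\{\delta^2,D^2/b^2\}$ can survive unlimited data. For $b\ge3$ this order is attainable in every dimension.

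## I. Introduction

Edge devices that acquire training data by wireless sensing must decide how many samples to collect and how much power to spend on each. Wen et al. [1] studied this choice in an Air-FEEL system with integrated sensing, communication, and computation (ISCC), where gradients are aggregated by over-the-air computation (AirComp). Their convergence bound divides the sensing distortion by the batch size, and their resource allocation is built on this multiplicative gain.

In their sensing model [1, Eq. (2)], however, neither the clutter nor the noise carries a sample index. This is natural for clutter from surroundings that change slowly. The division by the batch size in [1, Lemma 1] treats the distortions of different samples as uncorrelated, and a distortion common to the batch does not average out. On the other hand, it cancels in the difference of two samples, so a better scheme might remove it. This paper determines how far such schemes can go.

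### A. Related Works

Convergence analyses for FEEL with sensing include [1]–[4]. They bound the error of particular algorithms from above. The sensing floor in [3], for example, is a term of such a bound, derived for noise that is independent across samples.

For $b=1$ our problem is Gaussian deconvolution, whose logarithmic rates in fixed dimension are classical [5], [6]. For $b\ge2$ it is a repeated-measurement model. Identification in that model goes back to Kotlarski [7], and estimators exist under conditions on the zeros or decay of Fourier transforms [8], [9]. Kagan and Klebanov [10] studied the stability of recovering a scalar law from differences of observations. Gaps in the spectrum are a known cause of non-uniqueness in such problems [11], and one of our constructions uses this mechanism. We assume only a second moment and track both $b$ and $d$, with universal constants.

Our centering step is the standard linear predictor of a random effect [12]. Our converse proofs borrow the flatness of periodized Gaussians from lattice coding for secrecy [13], [14].

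### B. Contributions

The following statements are worst-case. The lower bounds are capped at the accuracy of the initial model, and the finite-round upper bounds carry an $O(T^{-1/2})$ term, where $T$ is the number of rounds.

- **Additive Law in High Dimension:** With white Gaussian distortion and subexponentially many batches, no scheme improves on the floor of batch centering by more than a factor $4+o(1)$. This holds even with unlimited computation and communication (Theorem 1).
- **Cost of Any Further Gain:** We give lower and upper bounds for all $n$, $b$ and $d$ that differ by a factor $O(\ln 2b)$, provided there are no more devices than rounds. Beating centering by a large factor $\gamma$ requires $e^{\Omega(\gamma d)}$ batches (Theorem 2).
- **Dimension-Free Limit of Identification:** For $b\ge3$ and any zero-mean distortion, the law of a batch determines the data distribution within Wasserstein distance $D/\sqrt{b(b-2)}$. An explicit example shows that this is optimal within a factor tending to $2$ as $b$ grows (Theorem 3).

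## II. System Model

### A. Sensing Model

There are $K$ devices and $T$ rounds, giving $n=KT$ batches. We take $T$ even. In round $t$, device $k$ obtains

$$\hat x_{k,i}^{(t)}=x_{k,i}^{(t)}+c_k^{(t)},\qquad 1\le i\le b. \tag{1}$$

The clean samples are i.i.d. with an unknown law $\mathcal P$ on $\mathbb R^d$ and mean $\mu$. The distortions are i.i.d. over devices and rounds, and independent of the data. They combine clutter and sensing noise, so at sensing power $P$ their energy is

$$\delta^2=\delta_c^2+\delta_s^2/P.$$

Their law is $\mathcal N(0,\delta^2I/d)$, except in Section III-D.

### B. Learning Model and Assumptions

The objective is $F(w)=\mathbb E_{x\sim\mathcal P}\mathcal F(w;x)$, and $g(w;x)=\nabla_w\mathcal F(w;x)$. AirComp delivers the average of the devices' vectors plus independent zero-mean noise of energy $\delta_u^2/\eta$.

**Assumption 1 (Conditions of [1]).** For all $w$ and $x$,

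$$\|\nabla_w\nabla_x\mathcal F\|_{\rm F}\le A,\qquad \mathbb Eg(w;x)=\nabla F(w),\qquad \mathbb E\|g(w;x)-\nabla F(w)\|^2\le\sigma^2.$$

Moreover, $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

In particular, $g(w;\cdot)$ is $A$-Lipschitz, and the initial model $0$ satisfies $\|\nabla F(0)\|^2\le2L\Delta$.

**Assumption 2 (Data Spread).** $\mathbb E\|x-\mu\|^2\le D^2$.

Assumption 2 is not made in [1]. Letting $D\to\infty$ in our lower bounds covers the case without it.

### C. Performance Metric

A *scheme* is any randomized rule that knows $\mathcal F$ and the constants above, sees all sensed samples, and outputs $\hat w$. Let $\mathcal R$ be the infimum over schemes of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$ under Assumptions 1 and 2. Put

$$G_T=\frac{2L\Delta+\sigma^2/(Kb)+\delta_u^2/\eta}{\sqrt T}+\frac{A^2\delta^2}{T}.$$

The first term is the bound of [1, Theorem 1] with perfect sensing. We write $C$ for universal constants, TV for total variation distance, and $W_1$ for Wasserstein distance.

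**Remark 1 (Scope of the Lower Bounds).** A scheme may discard samples and add noise. Lower bounds on $\mathcal R$ thus cover adaptive batch sizes up to $b$ and adaptive powers up to $P$. If only the clutter is common to the batch and the sensing noise is independent across samples, they hold with $\delta=\delta_c$.

**Remark 2 (Plain Averaging).** Take $d=K=1$, $x\equiv0$ and $\mathcal F=\frac L2w^2-Awx$. The batch gradient has variance $A^2\delta^2$ for every $b$, so the variance bound of [1, Lemma 1] fails under (1). Replacing $x$ in the loss by a smooth approximation of $|x|$ also produces a bias close to $\sqrt{2/\pi}\,A\delta$, which a first-order expansion does not capture.

## III. Convergence Limits under Batch-Coherent Clutter

### A. Basic Tools

**Lemma 1 (Biased Descent).** Let $w^{(0)}=0$ and $w^{(t+1)}=w^{(t)}-\alpha(\nabla F(w^{(t)})+\beta_t+z_t)$, with $\alpha\le1/L$. Suppose that $\beta_t$ is determined by the past, $z_t$ has conditional mean zero, $\mathbb E\|\beta_t\|^2\le B$ and $\mathbb E\|z_t\|^2\le V$. A uniformly random $\hat w$ among the first $S$ iterates satisfies

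$$\mathbb E\|\nabla F(\hat w)\|^2\le B+\frac{2\Delta}{\alpha S}+L\alpha V.$$

*Proof:* By smoothness, the expected change of $F$ in one step is at most

$$\mathbb E\Big[-\alpha\langle\nabla F,\nabla F+\beta_t\rangle+\frac\alpha2\|\nabla F+\beta_t\|^2\Big]+\frac{L\alpha^2V}2=\frac\alpha2\mathbb E\big[\|\beta_t\|^2-\|\nabla F\|^2\big]+\frac{L\alpha^2V}2.$$

Sum over $t$. ∎

**Lemma 2 (Separated Supports).** Let two laws satisfy Assumption 2 and have supports at distance at least $\rho$. If the resulting laws of all observations have TV at most $v$, then every scheme has worst-case error at least

$$(1-v)\min\{A^2\rho^2/4,\;2L\Delta\}.$$

*Proof:* Take $0<u_0<A\rho/2$ with $u_0^2\le2L\Delta$, and let $\mathcal S$ be the first support. Clip $A(\rho/2-\operatorname{dist}(x,\mathcal S))$ to $[-u_0,u_0]$ and mollify. This gives a smooth $A$-Lipschitz function $u$ equal to $u_0$ on one support and $-u_0$ on the other.

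The scalar loss $\mathcal F=\frac L2w^2-wu(x)$ satisfies Assumption 1 under both laws, with zero gradient variance. The two gradients are $Lw\mp u_0$, and their squares sum to at least $2u_0^2$ for every $w$. The two risks therefore sum to at least $2u_0^2(1-v)$. Take the supremum over $u_0$. ∎

A batch reveals differences of clean samples exactly, so the two supports must produce the same differences. We use two cosets of one lattice $\Lambda$. Write $|\Lambda|$ for its covolume and $\Lambda^*=\{\zeta:\zeta\cdot\Lambda\subset2\pi\mathbb Z\}$ for its dual. Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$, and put

$$\Theta_s(u)=|\Lambda|\sum_{z\in\Lambda}\phi_s(u+z).$$

This function has mean one under the uniform probability on $\mathbb R^d/\Lambda$. Norms of periodic functions refer to that probability.

**Lemma 3 (Gaussian Weights on a Coset).** Let $\mathcal P_\theta$ give mass $|\Lambda|\phi_\nu(x)/\Theta_\nu(\theta)$ to each $x\in\theta+\Lambda$, and let $s^{-2}=d/\delta^2+b/\nu^2$. There is a law $Q$, independent of $\theta$, whose TV from the batch law under $\mathcal P_\theta$ is at most $\beta(\theta)$, where

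$$\sup_\theta\beta(\theta)\le\|\Theta_s-1\|_\infty,\qquad\mathbb E_\theta\beta(\theta)=\|\Theta_s-1\|_1.$$

*Proof:* For every $\theta$, the batch $y=(y_1,\dots,y_b)$ lies in the set $\{y:y_i-y_1\in\Lambda\text{ for all }i\}$. Use Lebesgue measure for $y_1$ and counting measure for the differences. The density of $y$ is proportional to

$$\sum_{c\in y_1-\theta+\Lambda}\phi_{\delta/\sqrt d}(c)\prod_i\phi_\nu(y_i-c).$$

Completing the square in $c$ shows that this is proportional to

$$f_\theta(y)=Q(y)\,\Theta_s(y_1-c^*(y)-\theta),$$

where the probability density $Q$ and the linear map $c^*$ do not depend on $\theta$. Put $\beta(\theta)=\int|f_\theta-Q|$, which has the two stated properties. Normalizing $f_\theta$ changes it by $|1-\int f_\theta|\le\beta(\theta)$ in $L^1$. The TV is therefore at most $\beta(\theta)$. ∎

The second construction uses Bohman's density [15], $4\pi a\cos^2(ax/2)/(\pi^2-a^2x^2)^2$. It has variance $\pi^2/a^2$, and its characteristic function vanishes outside $(-a,a)$. Let $\kappa_r$ be the product of $d$ copies with $a=a_r:=\pi\sqrt d/r$. Then $\kappa_r$ has mean zero and second moment $r^2$.

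**Lemma 4 (Band-Limited Weights on a Coset).** Let the distortion have any law $\Gamma$, with characteristic function $\hat\Gamma$. Suppose that no nonzero point of $\Lambda^*$ lies in

$$\{\hat\Gamma\ne0\}+(-ba_D,ba_D)^d. \tag{2}$$

Then the masses $|\Lambda|\kappa_D(x)$ on $x\in\theta+\Lambda$ form a probability law with mean zero and second moment $D^2$. Its batch law does not depend on $\theta$.

*Proof:* By Poisson summation, this measure has Fourier transform

$$\sum_{\zeta\in\Lambda^*}e^{i\zeta\cdot\theta}\hat\kappa_D(\xi-\zeta).$$

The set (2) contains $[-a_D,a_D]^d$, so the sum equals $\hat\kappa_D$ near zero. This gives the mass and the moments. The characteristic function of a batch is

$$\sum_{\zeta_1,\dots,\zeta_b\in\Lambda^*}e^{i\theta\cdot\sum_j\zeta_j}\;\hat\Gamma\Big(\sum_j\xi_j\Big)\prod_j\hat\kappa_D(\xi_j-\zeta_j).$$

In every nonzero term, $\sum_j\zeta_j$ lies in (2) and hence is zero. ∎

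### B. Subexponentially Many Batches

Define

$$r_0^2=\Big(\frac1{\delta^2}+\frac b{D^2}\Big)^{-1},\qquad\lambda=\frac{\delta^2}{\delta^2+D^2/b}.$$

**Algorithm 1 (Air-FEEL with Batch Centering).**

1. During the first $T/2$ rounds, device $k$ computes the average $\hat\mu_k$ of its samples.
2. In each later round, it replaces each $\hat x_i$ by $\tilde x_i=\hat x_i-\lambda\big(\frac1b\sum_j\hat x_j-\hat\mu_k\big)$ and uploads $\frac1b\sum_ig(w;\tilde x_i)$ by AirComp.
3. The server uses the learning rate $1/(L\sqrt{T/2})$ and outputs a uniformly random iterate.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 attains

$$\mathbb E\|\nabla F(\hat w)\|^2\le\big(1+3/\sqrt T\big)A^2r_0^2+7G_T. \tag{3}$$

Conversely, if $0<\varepsilon<1/7$ and $n\le\frac{\varepsilon^2}{48}e^{\varepsilon^2d/4}$, then

$$\mathcal R\ge(1-7\varepsilon)\min\{A^2r_0^2/4,\;2L\Delta\}. \tag{4}$$

*Proof:* The residual after centering is

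$$\tilde x_i-x_i=(1-\lambda)c-\lambda\Big(\frac1b\sum_jx_j-\mu\Big)+\lambda(\hat\mu_k-\mu).$$

Its three terms are independent and centered, so its second moment is at most $r_0^2+2\delta^2/T$. Since $g$ is $A$-Lipschitz in the sample, Lemma 1 applies with

$$B=A^2(r_0^2+2\delta^2/T),\qquad V=\frac{2\sigma^2}{Kb}+2B+\frac{\delta_u^2}\eta,\qquad S=\frac T2.$$

This gives (3). Appendix A proves (4). ∎

**Remark 3 (Additive Gain).** The floor is of order $A^2D^2/(\mathrm{SNR}+b)$, where $\mathrm{SNR}=D^2/\delta^2$. It depends on the batch size of one device, and not on the total $Kb$. Without Assumption 2, the lower bound (4) holds with $r_0=\delta$ for every $b$.

### C. Any Number of Batches

Define

$$\ell=1+\frac{\ln n}d,\qquad\ell'=1+\frac{\ln n}{d\ln 2b},\qquad r^2(z)=\Big(\frac\ell{\delta^2}+\frac{b\min\{z,b\}}{D^2}\Big)^{-1}.$$

**Theorem 2.** Under Assumptions 1 and 2, for all $n$, $b$ and $d$,

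$$\mathcal R\ge\min\{A^2r^2(\ell)/1200,\;L\Delta\}. \tag{5}$$

If $K\le T$, then

$$\mathcal R\le C\big(A^2r^2(\ell')+G_T\big). \tag{6}$$

*Proof:* See Appendices B and C. ∎

The two floors differ by a factor at most $C\min\{\ell,\ln2b\}$. Since $r^2(\ell)\ge r_0^2/\ell$, an error of $A^2r_0^2/\gamma<L\Delta$ requires $\ln n\ge d(\gamma/1200-1)$.

### D. Non-Gaussian Clutter and Unlimited Data

Now let the distortion have an unknown zero-mean law with energy at most $\delta^2$. Let $\mathcal R_\infty$ be the minimax error of schemes that are told the law of a batch exactly.

**Theorem 3.** Under Assumptions 1 and 2, for every $d\ge1$ and $b\ge3$,

$$\min\Big\{\frac{A^2}4\Big(\frac1\delta+\frac bD\Big)^{-2},\;2L\Delta\Big\}\le\mathcal R_\infty\le A^2\min\Big\{\delta^2,\;\frac{D^2}{b(b-2)}\Big\}.$$

The lower bound holds even if the distortion law is known.

*Proof:* For the lower bound, put $\rho=(1/\delta+b/D)^{-1}$, $\Gamma=\kappa_\delta$ and $\Lambda=(2\rho/\sqrt d)\mathbb Z^d$. The dual lattice has spacing $a_\delta+ba_D$, so Lemma 4 applies. The cosets of $0$ and $(\rho/\sqrt d)(1,\dots,1)$ are at distance $\rho$ and have the same batch law. Apply Lemma 2 with $v=0$.

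For the upper bound, put $m=b-1$ and let $X_0,X_1,\dots$ be independent copies of $x-\mu$. We claim that the batch law determines the law $\mathcal P^\sharp$ of

$$\mu+\sum_{j\ge0}m^{-j}X_j.$$

It determines $\mu$. Let $\varphi$ be the characteristic function of $X_0$. For $1\le k\le m$, the batch law also determines

$$\psi_k(\xi)=\varphi(\xi)\varphi(-\xi/k)^k, \tag{7}$$

the characteristic function of $\hat x_1-\frac1k\sum_{i=2}^{k+1}\hat x_i$.

Let $\tilde\varphi$ come from another system with the same batch law. From $\psi_1$ we get $|\tilde\varphi|=|\varphi|$. Fix $\xi$. If $\varphi(\xi/m^j)=0$ for some $j\ge0$, then $\prod_j\varphi(\xi/m^j)$ and $\prod_j\tilde\varphi(\xi/m^j)$ both vanish. Otherwise, put $\chi=\tilde\varphi/\varphi$. From $\psi_m$ we get, for all $i,j\ge0$,

$$\chi(\xi/m^i)=\chi(\xi/m^{i+j})^{m^j}.$$

The right side tends to $1$ as $j\to\infty$, because $\chi(\zeta)=1+O(\|\zeta\|^2)$. The two products therefore agree factor by factor, which proves the claim.

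Finally,

$$W_1^2(\mathcal P,\mathcal P^\sharp)\le D^2\sum_{j\ge1}m^{-2j}=\frac{D^2}{b(b-2)}.$$

Also, the law of a single sensed sample is within $W_1$ distance $\delta$ of $\mathcal P$. Run gradient descent with $g$ averaged over whichever of these two laws has the better guarantee. Lemma 1, with $V=0$ and $S\to\infty$, gives the result. ∎

**Remark 4 (Role of Gaussianity).** By (6), the error under known Gaussian clutter tends to zero as $T\to\infty$. By Theorem 3, known clutter of the same energy but a different law can leave a permanent floor. The Gaussian assumption in [1] is thus a real restriction.

## IV. Consequences for Batch Size and Power Control

Let $\tau_s$ be the time needed to sense one sample.

**Corollary 1 (Sensing Latency).** Suppose that the distortion is white Gaussian, $n\le e^d$, and the target error satisfies $\mathcal E<\min\{L\Delta,A^2\delta_c^2/4800\}$. Whatever the sensing power, guaranteeing $\mathcal E$ requires a per-round sensing time

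$$b\tau_s\ge\frac{\tau_sA^2D^2}{4800\,\mathcal E}.$$

*Proof:* Here $\ell\le2$, so (5) forces $1/\delta^2+b/D^2\ge A^2/(2400\,\mathcal E)$. Since $\delta\ge\delta_c$, the first term supplies at most half of this. ∎

Conversely, $b\ge2A^2D^2/\mathcal E$ makes the floor $A^2r_0^2$ of Algorithm 1 at most $\mathcal E/2$ at any power.

**Remark 5 (Splitting the Sensing Energy).** Fix the per-round sensing energy $E_s=Pb\tau_s$. The sensing-noise term in the bound of [1] is then independent of how $E_s$ is split between $P$ and $b$. In contrast,

$$r_0^{-2}=\frac1{\delta_c^2+b\tau_s\delta_s^2/E_s}+\frac b{D^2}$$

is convex in $b$. Hence $r_0$ is minimized at the smallest or the largest feasible batch size.

## V. Conclusion

When clutter is common to a batch of high-dimensional samples, batch size adds to the sensing SNR. Centering attains the resulting worst-case floor within a constant factor and leaves the AirComp uplink unchanged. Substantially lower floors require exponentially many batches.

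Two gaps remain: the asymptotic factor $4$ in Theorems 1 and 3, and the logarithmic factor in Theorem 2. We make no claim that the distribution fit in Appendix C is computationally efficient.

## Appendix A: Proof of the Lower Bound in Theorem 1

Use Lemma 3 with $\nu^2=D^2/((1+\varepsilon)^2d)$. Then $ds^2\ge r_0^2/(1+\varepsilon)^2$.

*Choice of the lattice.* Siegel's theorem [16] states that, for $d\ge2$ and integrable $h$, the average of $\sum_{z\in\Lambda\setminus0}h(z)$ over lattices of a given covolume is $\int h/|\Lambda|$. The hypothesis on $n$ forces $d\ge2$. Fix

$$|\Lambda|=(2\pi es^2)^{d/2}e^{-\varepsilon d},\qquad f(x)=\phi_s(x)\,\mathbf 1\{\|x\|^2\ge(1-\varepsilon)ds^2\}.$$

Then $|\Lambda|\,\|f\|_\infty\le e^{-\varepsilon d/2}$, and the chi-square lower tail gives $1-\int f\le e^{-\varepsilon^2d/4}$.

The periodization $|\Lambda|\sum_zf(\cdot+z)$ has mean $\int f$ and variance $|\Lambda|\sum_z(f*f)(z)-(\int f)^2$. By Siegel's theorem, this variance averages to $|\Lambda|\int f^2\le e^{-\varepsilon d/2}$. Some lattice therefore satisfies

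$$\|\Theta_s-1\|_1\le e^{-\varepsilon d/4}+2e^{-\varepsilon^2d/4}\le\frac{\varepsilon^2}{16n}.$$

The same bound holds for $\Theta_\nu$, which is a Gaussian convolution of $\Theta_s$ because $\nu>s$.

*Choice of the cosets.* The function $M(\theta)=|\Lambda|\sum_{x\in\theta+\Lambda}\|x\|^2\phi_\nu(x)$ has mean $d\nu^2$. Call $\theta$ good if

$$M(\theta)\le(1+\varepsilon)d\nu^2,\qquad\Theta_\nu(\theta)\ge\frac1{1+\varepsilon},\qquad\beta(\theta)\le\frac\varepsilon{2n}.$$

By Markov's inequality, the first condition holds with probability at least $\varepsilon/2$, and each of the others fails with probability at most $\varepsilon/8$. Good points thus have measure at least $\varepsilon/4$. For good $\theta$, the law $\mathcal P_\theta$ has second moment $M(\theta)/\Theta_\nu(\theta)\le D^2$.

The unit ball has volume $v_d\le(2\pi e/d)^{d/2}$. A ball of radius $\rho=e^{-2\varepsilon}s\sqrt d$ therefore covers at most a fraction $e^{-\varepsilon d}<\varepsilon/4$ of the torus. So there are two good cosets at distance at least $\rho$, and $\rho^2\ge e^{-6\varepsilon}r_0^2$.

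Their laws for $n$ batches have TV at most $\varepsilon$. Lemma 2 gives (4). ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

The Minkowski–Hlawka theorem provides lattice sphere packings of density at least $2^{-d}$. For any $\omega>0$, we can thus choose $\Lambda^*$ with minimum distance $\omega$ and covolume at most $v_d\omega^d$. The covering radius $\rho$ of $\Lambda$ satisfies $v_d\rho^d\ge|\Lambda|\ge(2\pi)^d/(v_d\omega^d)$. Hence two cosets of $\Lambda$ are at distance

$$\rho\ge\frac d{e\omega}.$$

We show that some $\omega$ with $\omega^2\le30d^2/r^2(\ell)$ allows laws on these cosets that satisfy Assumption 2 and whose $n$-batch laws have TV at most $1/4$. Lemma 2 then gives (5), since $160e^2<1200$.

*Case $\ell\le b$.* Use Lemma 3 with $\nu^2=D^2/(2d)$ and

$$\omega^2=12d\ell/s^2\le24d^2/r^2(\ell).$$

By a packing argument, at most $(2j+3)^d\le5^{jd}$ points of $\Lambda^*$ have norm in $[j\omega,(j+1)\omega)$, for $j\ge1$. Poisson summation gives

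$$\|\Theta_s-1\|_\infty\le\sum_{\zeta\in\Lambda^*\setminus0}e^{-s^2\|\zeta\|^2/2}\le\sum_{j\ge1}(5^de^{-6d\ell})^j\le\frac1{16n}.$$

The TV for $n$ batches is thus at most $1/8$. The same estimate holds for every width larger than $s$, so

$$\mathbb E_{\mathcal P_\theta}e^{\|x\|^2/(4\nu^2)}=2^{d/2}\frac{\Theta_{\sqrt2\nu}(\theta)}{\Theta_\nu(\theta)}\le\frac{17}{15}\,2^{d/2}\le e^{d/2}.$$

Jensen's inequality gives $\mathbb E\|x\|^2\le2d\nu^2=D^2$.

*Case $\ell>b$.* Write the Gaussian distortion density as $u^2$ with $u>0$. After normalization, $|\hat u|^2$ is the density of $\mathcal N(0,dI/(4\delta^2))$. Let $\tilde u$ be the $L^2$-normalized projection of $u$ onto the frequencies $\|\xi\|\le d\sqrt{5\ell}/\delta$, and put $\Gamma=\tilde u^2$. By Cauchy–Schwarz and a Chernoff bound,

$$\mathrm{TV}(u^2,\Gamma)^2\le1-\langle u,\tilde u\rangle^2=\Pr(\chi_d^2>20d\ell)\le2^{d/2}e^{-5d\ell}\le\frac1{64n^2}.$$

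The function $\hat\Gamma$ vanishes outside the ball of radius $d\sqrt{20\ell}/\delta$. Lemma 4 therefore applies with

$$\omega=d\big(\sqrt{20\ell}/\delta+\pi b/D\big),\qquad\omega^2\le(20+\pi^2)\,d^2/r^2(\ell).$$

Under $\Gamma$, the two batch laws coincide. Restoring Gaussian distortion in both experiments costs at most $2n\cdot\frac1{8n}=\frac14$ in TV. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

It suffices to attain each of the floors $CA^2\delta^2/\ell$ and $CA^2D^2/(b\min\{b,\ell'\})$, up to an additional $CG_T$. Note that $\ln n\le2\ln T$.

### 1) The First Floor

If $\ell\le2$, use (3). Otherwise, use a deconvolution kernel, as in [5]. Take $r^2=2\pi^2d\delta^2/\ln T\le8\pi^2\delta^2/\ell$ and $h=g(w;\cdot)*\kappa_r$. Then $\|h-g\|_\infty\le Ar$.

Bernstein's inequality states that a bounded function with spectrum in $[-a,a]^d$ has partial derivatives bounded by $a$ times its supremum. Every partial derivative of $h$ of order $j\ge1$ is therefore bounded by $Aa_r^{j-1}$. With $\nabla_x^2$ the Laplacian, put

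$$h^\dagger=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\delta^2}{2d}\nabla_x^2\Big)^jh.$$

Then $\|h^\dagger-h\|_\infty\le(A/a_r)e^{\delta^2a_r^2/2}\le ArT^{1/4}$.

The Taylor series of $h^\dagger(x+c)$ in $c$ is dominated by a multiple of $e^{a_r\|c\|_1}$. Integrating it termwise shows that Gaussian averaging acts as $\exp(\frac{\delta^2}{2d}\nabla_x^2)$. Hence $\mathbb E_ch^\dagger(x+c)=h(x)$.

Let the devices upload batch averages of $h^\dagger(\hat x_i)$. Lemma 1 applies with

$$B=A^2r^2,\qquad V=\frac{2\sigma^2}{Kb}+4A^2\delta^2+16A^2r^2\sqrt T+\frac{\delta_u^2}\eta.$$

Take $S=T$ and $\alpha=1/(L\sqrt T)$. Since $\delta^2/\sqrt T\le r^2$, the error is at most $C(A^2r^2+G_T)$.

### 2) A Stable Form of Theorem 3

Rescale so that $D=1$. Let $b\ge3$ and $m=b-1$, and let $q$ be an integer with $1\le q\le m$. Put

$$R=\pi db,\qquad\tau=b^{-6d},\qquad\epsilon=\tau^{q+7}.$$

Note that $R,m\le1/\tau$.

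**Lemma 5 (Stability).** Let $\mathcal P$ and $\tilde{\mathcal P}$ be centered laws with second moments at most one. Suppose that their functions (7) differ by at most $\epsilon$ on $\|\xi\|\le R$ for $k\in\{1,2,m\}$. Then $W_1(\mathcal P,\tilde{\mathcal P})\le46/\sqrt{mq}$.

*Proof:* Let $p=\lceil m/q\rceil$ and $\xi_j=\xi/(2^jm)$, and choose $J$ with $\tau^{-3}\le2^J<2\tau^{-3}$. Define

$$\Phi(\xi)=\varphi(\xi)\,\varphi(\xi_0)^p\prod_{j=1}^J\varphi(\xi_j),$$

and define $\tilde\Phi$ likewise. These are the characteristic functions of the two laws after adding independent centered noise of second moment at most $(p+1/3)/m^2\le3/(mq)$.

We first show that

$$|\Phi(\xi)-\tilde\Phi(\xi)|\le36\tau\qquad\text{for }\|\xi\|\le R. \tag{8}$$

This is immediate if both moduli are below $\tau$, so by symmetry assume $|\Phi(\xi)|\ge\tau$. Every factor of $\Phi(\xi)$ then has modulus at least $\tau$, and $|\varphi(\xi_0)|^m\ge\tau^q$.

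The hypothesis for $k=1$ shows that the moduli of corresponding factors differ by at most $\sqrt\epsilon\le\tau^4$. In particular, no factor of $\tilde\Phi(\xi)$ vanishes. There are $1+p+J\le4\tau^{-3}$ factors, so $\big||\Phi|-|\tilde\Phi|\big|\le4\tau$.

For the phases, write $\vartheta=|\arg(\tilde\varphi/\varphi)|\in[0,\pi]$ and use $|\arg z|\le\pi|z-1|$. The hypotheses for $k=m$ and $k=2$ give

$$\vartheta(\xi)\le m\vartheta(\xi_0)+\pi\epsilon\tau^{-q-1},\qquad\vartheta(\xi_j)\le2\vartheta(\xi_{j+1})+\pi\epsilon\tau^{-3}\quad(0\le j<J).$$

Both characteristic functions are within $\|\zeta\|^2/2$ of one at every $\zeta$, so $\vartheta(\xi_J)\le\pi\|\xi_J\|^2$. Iterating gives

$$\vartheta(\xi_j)\le2^{J-j}\pi\big(\|\xi_J\|^2+\epsilon\tau^{-3}\big)\le\frac{3\pi\tau}{2^jm}.$$

The phases of $\Phi$ and $\tilde\Phi$ thus differ by at most $\pi\tau+3\pi\tau(m+p+1)/m\le10\pi\tau$. This proves (8).

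Now convolve both smoothed laws with $\kappa_{1/b}$, whose spectrum lies in a cube of side $2\pi b\sqrt d$ inside $\|\xi\|\le R$. The resulting densities $f,\tilde f$ have second moments at most $3$. Each is within $W_1$ distance $2/\sqrt{mq}$ of its original law. Fourier inversion and (8) give $\|f-\tilde f\|_\infty\le36\tau(b\sqrt d)^d$.

For a 1-Lipschitz $u$ with $u(0)=0$, splitting the integral at $\|x\|=b$ yields

$$\Big|\int u\,(f-\tilde f)\Big|\le36\tau b\big(\sqrt{2\pi e}\,b^2\big)^d+\frac6b\le\frac{42}b.$$

Kantorovich duality and the triangle inequality finish the proof. ∎

### 3) The Second Floor

If $b\le2$ or $\ln T<112\,d\ln b$, then $\min\{b,\ell'\}\le225$ and (3) suffices. Otherwise, set

$$q=\min\Big\{b-1,\Big\lfloor\frac{\ln T}{112\,d\ln b}\Big\rfloor\Big\}\ge\frac{\min\{b,\ell'\}}{450}.$$

One device estimates $\psi_1,\psi_2,\psi_m$ by empirical characteristic functions $\hat\psi_k$, using one contrast $\hat x_1-\frac1k\sum_{i=2}^{k+1}\hat x_i$ from each of its $T$ batches. The contrasts have second moment at most $2$. Symmetrization and the contraction inequality [17, Theorem 4.12], applied to the 1-Lipschitz functions $\sin$ and $\cos-1$, give

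$$\mathbb E\sup_{\|\xi\|\le R}|\hat\psi_k(\xi)-\psi_k(\xi)|\le CR/\sqrt T.$$

We have $R/\epsilon\le b^{54dq}$ and $\sqrt T\ge b^{56dq}$. By Markov's inequality, all three errors are at most $\epsilon/4$, except with probability $C/b^2$.

Fix a countable $W_1$-dense family of centered laws with second moment at most one. Select the first member whose three functions (7) are within $\epsilon/2$ of the estimates on $\|\xi\|\le R$, or the point mass at zero if there is none. On the good event, such a member exists and Lemma 5 applies to it and the centered true law. Off that event, the $W_1$ error is at most $2$.

Translate the selected law by the device's sample mean to obtain $\hat{\mathcal P}$. Undoing the scaling,

$$\mathbb E\,W_1^2(\hat{\mathcal P},\mathcal P)\le C\Big(\frac{D^2}{bq}+\frac{\delta^2}T\Big).$$

For every $w$, we have $\|\mathbb E_{\hat{\mathcal P}}\,g(w;x)-\nabla F(w)\|\le A\,W_1(\hat{\mathcal P},\mathcal P)$. Gradient descent on the fitted law, analyzed by Lemma 1 with $V=0$, $\alpha=1/L$ and $S=T$, attains the second floor. This proves (6). ∎

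## References

[1] D. Wen, S. Xie, X. Cao, Y. Cui, J. Xu, Y. Shi, and S. Cui, "Integrated sensing, communication, and computation for over-the-air federated edge learning," arXiv:2508.15185, 2025.

[2] P. Liu et al., "Toward ambient intelligence: Federated edge learning with task-oriented sensing, computation, and communication integration," *IEEE J. Sel. Topics Signal Process.*, vol. 17, 2023.

[3] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[4] L. Jiang, K. Meng, M. Temiz, and C. Masouros, "ISAC for AI: A trade-off framework across data acquisition and transfer in federated learning," arXiv:2605.11915, 2026.

[5] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

[6] J. Dedecker and B. Michel, "Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension," *J. Multivariate Anal.*, vol. 122, 2013.

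[7] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, vol. 20, 1967.

[8] J. Kappus and F. Comte, "Density deconvolution from repeated measurements without symmetry assumption on the errors," arXiv:1407.3495, 2014.

[9] O. Al-Ghattas, A. Little, D. Sanz-Alonso, and M. Sweeney, "Functional multi-reference alignment via deconvolution," arXiv:2506.12201, 2025.

[10] A. M. Kagan and L. B. Klebanov, "Estimating stability in the problem of reconstructing the additive type of a distribution," *J. Soviet Math.*, vol. 16, 1981.

[11] P. Jaming and M. N. Kolountzakis, "Reconstruction of functions from their triple correlations," *New York J. Math.*, vol. 9, 2003.

[12] G. K. Robinson, "That BLUP is a good thing: The estimation of random effects," *Statist. Sci.*, vol. 6, 1991.

[13] C. Ling, L. Luzzi, J.-C. Belfiore, and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

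[14] L. Luzzi, C. Ling, and M. R. Bloch, "Optimal rate-limited secret key generation from Gaussian sources using lattices," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[15] H. Bohman, "Approximate Fourier analysis of distribution functions," *Ark. Mat.*, vol. 4, 1960.

[16] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
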